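# Linear Shrinkage of the Covariance Matrix: A Short Proof of Ledoit's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Ledoit (1994). The theorem concerns a data-driven combination of the sample covariance matrix and the identity. It says that this estimator is asymptotically equivalent to the best combination with nonrandom coefficients, and that its mean squared error can be estimated consistently. As in the original, observations are iid with mean zero, the number of variables is at most proportional to the number of observations, and the principal components have bounded average eighth moment.

The first part derives one variance bound from the triangle inequality and the Efron–Stein argument. This bound controls all three statistics that determine the shrinkage coefficients. The second part deduces the theorem by algebra. Ledoit's additional assumption on products of four variables is never used, and the exponent eight can be lowered to any fixed exponent above four.

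## 1 Introduction

### 1.1 Overview

Ledoit (1994) estimates the covariance matrix of $N$ stock returns from $T$ observations, where $N$ may be comparable to $T$, by shrinking the sample covariance matrix $S$ towards a multiple of the identity. His main result, Theorem 9, states that nothing is lost asymptotically when the optimal coefficients are replaced by estimates. Our purpose is to prove all three conclusions of that theorem with as little computation as possible.

The hard step is to show that the squared Frobenius norm $\|S\|^2$ is close to its expectation, although $S$ need not be close to its own. The original proof expands the variance of $\|S\|^2$ into sums over four dates and four stocks.

We study the norm instead of its square. Deleting one observation from $S$ can only reduce the norm. By the triangle inequality, the $T$ possible reductions add up to at most the norm itself. If each reduction is small, the sum of their squares is therefore small, and the expectation of that sum bounds the variance. The argument never looks at the entries of $S$, so it needs no assumption on their joint distribution beyond moment bounds.

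Section 2 applies this idea to the sample covariance matrix. Section 3 obtains the main theorem, and Section 4 concludes. Every statement is proved in the Appendix, including the Efron–Stein step. No result of Ledoit's is taken as given.

### 1.2 Comparison with Existing Literature

Ledoit and Wolf (2004, Theorem 3.2) give the published version of the theorem. Theirs is the simplest earlier proof that we know for this estimator in this generality. They weaken the assumption on products of four variables to an averaged form, and collect the treatment of small denominators in a separate lemma. The variance expansion remains. Their averaged assumption is still imposed in recent applications such as Giancaterini, Hecq, Jasiak and Manafi Neyazi (2026). We dispense with the assumption, the expansion and the lemma.

Bodnar, Gupta and Parolya (2014) use random matrix theory to obtain almost sure results under moments of order above four. Their estimator is different, and their data must be a linear transformation of iid scalars. Touloumis (2015) and Utpala and Sriperumbudur (2022) estimate shrinkage weights by U-statistics, which again gives other estimators under other assumptions. Bartz and Müller (2013) allow the eigenvalues to be more dispersed than Ledoit does, a direction that we do not pursue.

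Our tool is classical. The variance inequality originates with Efron and Stein (1981), and we follow its martingale proof as presented by Boucheron, Lugosi and Massart (2013, Chapter 3). The idea of exploiting leave-one-out differences that sum to at most the function itself is the *self-bounding* method of Boucheron, Lugosi and Massart (2000). Boucheron, Bousquet, Lugosi and Massart (2005) apply it to suprema of sums of unbounded nonnegative variables. Lemma 1 below is an elementary variant of these results. Our contribution is to notice that it supplies all the concentration that Ledoit's theorem requires.

Puchkin, Noskov and Spokoiny (2023) also apply the Efron–Stein inequality to a sample covariance matrix. They study its squared distance from the true covariance matrix, and obtain much finer bounds under moment conditions on quadratic forms. We neither center nor square, and this preserves the positivity on which our argument rests.

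## 2 Sample Covariance Matrix

We show that three scalar summaries of the sample are asymptotically nonrandom.

### 2.1 Model

For each $T=1,2,\ldots$, let $x_1,\ldots,x_T$ be independent and identically distributed (iid) vectors in $\mathbb R^N$, with mean zero and covariance matrix $\Sigma$. The dimension and the distribution may change with $T$, which the notation leaves implicit. All limits are as $T\to\infty$, and "bounded" means bounded uniformly in $T$. Write the sample covariance matrix as

$$S=\sum_{t=1}^T Z_t,\qquad Z_t=\frac1T\,x_tx_t'.$$

Let $U$ be an orthogonal matrix of eigenvectors of $\Sigma$, and let $(y_1,\ldots,y_N)'=U'x_1$ be the principal components. In this model, Ledoit's first two assumptions read as follows.

**Assumption 1** *$N\le AT$ for a constant $A$.*

**Assumption 2** *$\frac1N\sum_{i=1}^N \mathrm E[y_i^8]\le B$ for a constant $B$.*

His third assumption is that $\mathrm{Cov}[y_iy_j,y_ky_l]=0$ whenever $\{i,j\}$ and $\{k,l\}$ are disjoint. We do not impose it.

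### 2.2 Norm

For symmetric $N\times N$ matrices we use Ledoit's inner product and norm,

$$M_1\circ M_2=\frac1N\,\mathrm{tr}(M_1M_2),\qquad \|M\|^2=M\circ M,$$

so that $\|I\|=1$. The three statistics of interest are

$$\|S\|,\qquad \widehat m=S\circ I,\qquad v=\Big(\sum_{t=1}^T\|Z_t\|^2\Big)^{1/2}.$$

The key property of the summands is that no two of them form an obtuse angle:

$$Z_s\circ Z_t=\frac{(x_s'x_t)^2}{NT^2}\ge0. \tag{1}$$

Since $\|S\|^2=v^2+\sum_{s\ne t}Z_s\circ Z_t$, it follows that $v\le\|S\|$. Taking expectations in the same identity, with independence and $\mathrm E[Z_t]=\Sigma/T$, gives

$$\mathrm E\|S\|^2=\mathrm E[v^2]+\Big(1-\frac1T\Big)\|\Sigma\|^2. \tag{2}$$

The assumptions serve only to verify the following Lindeberg-type condition. It says that $S$ has moderate size and that no single observation accounts for much of it.

**Condition L**

*(a) $\mathrm E\|S\|^2\le K$ for a constant $K$.*

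*(b) For every $\varepsilon>0$, $\;L(\varepsilon)=\sum_{t=1}^T\mathrm E\big[\|Z_t\|^2\,\mathbf 1\{\|Z_t\|>\varepsilon\}\big]\to0$.*

**Theorem 1** *Let $q=x_1'x_1/N$. If Assumption 1 holds, $\|\Sigma\|$ is bounded, and $q^2$ is uniformly integrable as $T$ varies, then Condition L holds. In particular, Assumptions 1–2 imply Condition L.*

### 2.3 Concentration

**Lemma 1** *Let $z_1,\ldots,z_T$ be independent, square integrable random vectors in a Euclidean space with norm $|\cdot|$. Suppose that $\langle z_s,z_t\rangle\ge0$ for all $s,t$. Then $F=|z_1+\cdots+z_T|$ satisfies, for every $\varepsilon>0$,*

$$\mathrm{Var}[F]\le\varepsilon\,\mathrm E[F]+\sum_{t=1}^T\mathrm E\big[|z_t|^2\,\mathbf 1\{|z_t|>\varepsilon\}\big].$$

The dimension of the space does not appear in the bound. Each of our three statistics is the length of such a sum, so one application covers them all.

**Theorem 2** *Under Condition L, each $F\in\{\|S\|,\widehat m,v\}$ satisfies $\mathrm{Var}[F]\to0$ and $\mathrm E\big|F^2-\mathrm E[F^2]\big|\to0$.*

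## 3 Improved Covariance Matrix Estimation

We recall the optimal combination and Ledoit's estimator of it, then state the main theorem.

### 3.1 Optimal Linear Shrinkage

Define

$$m=\Sigma\circ I,\qquad r_1^2=\|\Sigma-mI\|^2,\qquad r_2^2=\mathrm E\|S-\Sigma\|^2,\qquad d^2=\mathrm E\|S-mI\|^2.$$

Expanding the squares and using $\mathrm E[S]=\Sigma$ gives

$$r_1^2=\|\Sigma\|^2-m^2,\qquad r_2^2=\mathrm E\|S\|^2-\|\Sigma\|^2,\qquad d^2=\mathrm E\|S\|^2-m^2. \tag{3}$$

Hence $r_1^2+r_2^2=d^2$, and $d^2\le K$ under Condition L. Let $\omega=r_2^2/d^2\in[0,1]$, with $\omega=1$ if $d=0$. The next statement is from Ledoit's Theorem 5.

**Theorem 3** *Suppose that $\mathrm E\|S\|^2<\infty$. Among the matrices $\alpha I+\beta S$ with nonrandom $\alpha$ and $\beta$, the mean squared error $\mathrm E\|\alpha I+\beta S-\Sigma\|^2$ is minimized by*

$$\Sigma^*=\omega\,mI+(1-\omega)S.$$

*The minimum is $R=\omega(1-\omega)d^2$, which equals $r_1^2r_2^2/d^2$ when $d>0$.*

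### 3.2 Feasible Linear Shrinkage

The sample counterparts of $m$, $d^2$ and $r_2^2$ are $\widehat m$ and

$$\widehat d^{\,2}=\|S-\widehat mI\|^2,\qquad \bar r_2^{\,2}=\frac1{T^2}\sum_{t=1}^T\|x_tx_t'-S\|^2.$$

The last two are linear combinations of the squares treated in Theorem 2.

**Theorem 4** *Under Condition L, the quantities $\mathrm E[(\widehat m-m)^2]$, $\mathrm E|\widehat d^{\,2}-d^2|$ and $\mathrm E|\bar r_2^{\,2}-r_2^2|$ tend to zero.*

When $\bar r_2^{\,2}$ exceeds $\widehat d^{\,2}$, Ledoit prescribes making the two equal (see the remark after his Theorem 8). Like Ledoit and Wolf (2004), we write this correction as

$$\widehat r_2^{\,2}=\min(\bar r_2^{\,2},\widehat d^{\,2}),\qquad \widehat r_1^{\,2}=\widehat d^{\,2}-\widehat r_2^{\,2}.$$

Let $\widehat\omega=\widehat r_2^{\,2}/\widehat d^{\,2}\in[0,1]$, with $\widehat\omega=1$ if $\widehat d=0$. The estimator and its estimated mean squared error are

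$$S^*=\widehat\omega\,\widehat mI+(1-\widehat\omega)S,\qquad \widehat R=\widehat\omega(1-\widehat\omega)\,\widehat d^{\,2}.$$

Thus $\widehat R=\widehat r_1^{\,2}\widehat r_2^{\,2}/\widehat d^{\,2}$ when $\widehat d>0$. It does not matter which of the two numbers the correction adjusts, since the outcome is always $S^*=\widehat mI$ and $\widehat R=0$. In Ledoit's notation, $\Sigma^*$ is $\widehat\Sigma$ and $S^*$ is $\hat{\hat\Sigma}$.

We can now state the main result.

**Theorem 5** *Under Assumptions 1–2, or more generally under Condition L:*

*(i) $\mathrm E\|S^*-\Sigma^*\|^2\to0$;*

*(ii) $\mathrm E\|S^*-\Sigma\|^2-\mathrm E\|\Sigma^*-\Sigma\|^2\to0$;*

*(iii) $\mathrm E|\widehat R-R|\to0$.*

Ledoit's Theorem 9 consists of (ii), together with $\|S^*-\Sigma^*\|^2\to0$ and $\widehat R-R\to0$ in probability. These follow from (i) and (iii) by Markov's inequality.

No lower bound on $d$ is assumed. When $d$ is small, the weight $\omega$ may be poorly estimated, but the two matrices being averaged are then close to each other. The proof accordingly bounds the product $|\widehat\omega-\omega|\,\widehat d^{\,2}$, in which the random denominator cancels.

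### 3.3 Generalization

The proof of Theorem 1 shows that Assumption 2 can be replaced by $\frac1N\sum_i\mathrm E|y_i|^p\le B$ for any fixed $p>4$. Without further hypotheses, $p=4$ is not enough, and part (b) of Condition L cannot be deleted.

**Proposition 1** *There is a sequence of models with $N=2T$ in which $\frac1N\sum_i\mathrm E[y_i^4]$ and $\mathrm E\|S\|^2$ are bounded, but $\|S^*-\Sigma^*\|$ does not tend to zero in probability.*

In the example, rare large observations affect the optimal weight, yet the sample often contains none of them. The proposition plays no part in the proof of Theorem 5.

### 3.4 Comparison with Previous Proofs

Table 1 shows what replaces each step of the original argument. Ledoit and Wolf (2004) follow the same plan as the original.

| Step | Ledoit (1994) | This paper |
|---|---|---|
| $\widehat m$ | Fourth moment expanded over four dates (C.2) | Lemma 1 |
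| $\widehat d^{\,2}$ | Variance expanded over four dates, three overlap cases, sums over four stocks, third assumption (C.6) | Lemma 1 and one identity |
| $\bar r_2^{\,2}$ | Another sum over four stocks, and a bound for replacing $\Sigma$ by $S$ (C.7) | Lemma 1 and one identity |
| Small denominators | Three arguments that split the sequence of models into cases (C.9) | Inequality (5) |

Table 1: Steps in the Proof of the Main Theorem.

We keep one device of Ledoit's, the orthogonal decomposition of $S^*-\Sigma^*$ that leads to his Equation (30). His longer computation also has a by-product that ours lacks: $\widehat d^{\,2}-d^2$ tends to zero in quadratic mean. We obtain convergence in mean, which is all that the main theorem needs.

## 4 Conclusion

We have not addressed rates of convergence, or the other shrinkage targets that Ledoit discusses without formal proofs. Both are natural places to try the same method.

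For the identity target and iid mean-zero observations, the theorem rests on two facts. The summands of the sample covariance matrix have nonnegative inner products, so under Condition L the length of their sum is nearly deterministic. And an error in the shrinkage weight matters only in proportion to the distance between the matrices being averaged. Together they give Ledoit's theorem in full from his first two assumptions.

## Appendix

## A Proofs

### A.1 Theorem 1

By Equation (1), $\|Z_1\|^2=Nq^2/T^2\le Aq^2/T$. Equation (2) and the definition of $L$ then give

$$\mathrm E\|S\|^2\le A\,\mathrm E[q^2]+\|\Sigma\|^2,\qquad L(\varepsilon)\le A\,\mathrm E\big[q^2\,\mathbf 1\{q^2>\varepsilon^2T/A\}\big].$$

By uniform integrability and the bound on $\|\Sigma\|$, the first quantity is bounded and the second tends to zero.

Now suppose that $\frac1N\sum_i\mathrm E|y_i|^p\le B$ for a fixed $p>4$. Assumption 2 is the case $p=8$. We have $q=\frac1N\sum_iy_i^2$, and the eigenvalues of $\Sigma$ are the numbers $\mathrm E[y_i^2]$. Jensen's inequality therefore gives

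$$\mathrm E[q^{p/2}]\le B,\qquad \|\Sigma\|^2\le\frac1N\sum_i\mathrm E[y_i^4]\le B^{4/p}.$$

Since $p/2>2$, the first bound makes $q^2$ uniformly integrable. □

### A.2 Lemma 1

Let $z=\sum_tz_t$ and $\Delta_t=|z|-|z-z_t|$. We claim that

$$0\le\Delta_t\le|z_t|,\qquad \sum_t\Delta_t\le F. \tag{4}$$

The first inequality holds because $|z|^2-|z-z_t|^2=2\langle z-z_t,z_t\rangle+|z_t|^2\ge0$. The second is the triangle inequality. So is the third: $\sum_t(z-z_t)=(T-1)z$ implies $\sum_t|z-z_t|\ge(T-1)F$.

Next comes the Efron–Stein step. Let $\mathrm E_t$ denote conditional expectation given $z_1,\ldots,z_t$, with $\mathrm E_0=\mathrm E$. The operators $P_t=\mathrm E_t-\mathrm E_{t-1}$ are orthogonal projections in $L^2$ with mutually orthogonal ranges, and $F-\mathrm E[F]=\sum_tP_tF$. The variable $|z-z_t|$ depends only on the summands other than $z_t$, so independence gives $P_t|z-z_t|=0$. Hence $P_tF=P_t\Delta_t$, and

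$$\mathrm{Var}[F]=\sum_t\mathrm E[(P_t\Delta_t)^2]\le\sum_t\mathrm E[\Delta_t^2].$$

By the first part of (4), $\Delta_t^2\le\varepsilon\Delta_t+|z_t|^2\,\mathbf 1\{|z_t|>\varepsilon\}$. Sum over $t$, apply the second part of (4), and take expectations. □

### A.3 Theorem 2

The statistics $\|S\|$, $\widehat m$ and $v$ equal $|\sum_tz_t|$ for the respective choices

$$z_t=Z_t,\qquad z_t=Z_t\circ I\in[0,\infty),\qquad z_t=\|Z_t\|\,e_t\in\mathbb R^T,$$

where $e_1,\ldots,e_T$ is the standard basis. In each case the $z_t$ are independent with nonnegative inner products; for the first choice this is Equation (1). In each case also $|z_t|\le\|Z_t\|\le\|S\|$ and $F\le\|S\|$, because $\|I\|=1$ and $v\le\|S\|$. Lemma 1 therefore gives

$$\mathrm{Var}[F]\le\varepsilon\sqrt K+L(\varepsilon).$$

Letting $T\to\infty$ and then $\varepsilon\to0$ shows that $\mathrm{Var}[F]\to0$.

Let $G$ be an independent copy of $F$. By the Jensen and Cauchy–Schwarz inequalities,

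$$\mathrm E\big|F^2-\mathrm E[F^2]\big|\le\mathrm E\big|(F-G)(F+G)\big|\le\sqrt{2\,\mathrm{Var}[F]\cdot4K}\to0.\qquad\square$$

### A.4 Theorem 3

Write

$$\alpha I+\beta S-\Sigma=\big(\alpha-(1-\beta)m\big)I-(1-\beta)(\Sigma-mI)+\beta(S-\Sigma).$$

The first two terms are nonrandom and orthogonal, and the third has mean zero. Since $r_1^2=(1-\omega)d^2$ and $r_2^2=\omega d^2$,

$$\begin{aligned}\mathrm E\|\alpha I+\beta S-\Sigma\|^2&=\big(\alpha-(1-\beta)m\big)^2+(1-\beta)^2r_1^2+\beta^2r_2^2\\&=\big(\alpha-(1-\beta)m\big)^2+(1-\beta-\omega)^2d^2+R.\end{aligned}$$

Both squares vanish at $\beta=1-\omega$, $\alpha=\omega m$. □

### A.5 Theorem 4

Since $\mathrm E[\widehat m]=m$, the first claim is contained in Theorem 2. Expanding the squares gives

$$\widehat d^{\,2}=\|S\|^2-\widehat m^2,\qquad \bar r_2^{\,2}=\sum_t\Big\|Z_t-\frac ST\Big\|^2=v^2-\frac{\|S\|^2}T.$$

By Theorem 2, each of these differs from its expectation by a term that tends to zero in $L^1$. By Equations (2) and (3), the expectations are

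$$\mathrm E[\widehat d^{\,2}]=d^2-\mathrm{Var}[\widehat m],\qquad \mathrm E[\bar r_2^{\,2}]=\Big(1-\frac1T\Big)\big(\mathrm E\|S\|^2-\|\Sigma\|^2\big)=r_2^2-\frac{r_2^2}T.$$

Both biases tend to zero, because $\mathrm{Var}[\widehat m]\to0$ and $r_2^2\le K$. □

### A.6 Theorem 5

By Theorem 1 we may assume Condition L. The identities $\widehat\omega\,\widehat d^{\,2}=\widehat r_2^{\,2}$ and $\omega d^2=r_2^2$ hold even when $\widehat d$ or $d$ is zero. Since $\omega\le1$, capping $\bar r_2^{\,2}$ at $\widehat d^{\,2}$ cannot move it further from $\omega\widehat d^{\,2}$. Therefore

$$\eta:=|\widehat\omega-\omega|\,\widehat d^{\,2}=|\widehat r_2^{\,2}-\omega\widehat d^{\,2}|\le|\bar r_2^{\,2}-\omega\widehat d^{\,2}|\le|\bar r_2^{\,2}-r_2^2|+|\widehat d^{\,2}-d^2|. \tag{5}$$

Theorem 4 gives $\mathrm E[\eta]\to0$.

(i) We have $S^*-\Sigma^*=\omega(\widehat m-m)I+(\omega-\widehat\omega)(S-\widehat mI)$, and the two terms are orthogonal. Both weights lie in $[0,1]$, so

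$$\|S^*-\Sigma^*\|^2=\omega^2(\widehat m-m)^2+(\widehat\omega-\omega)^2\,\widehat d^{\,2}\le(\widehat m-m)^2+\eta. \tag{6}$$

Hence $\delta^2:=\mathrm E\|S^*-\Sigma^*\|^2\to0$.

(ii) Expand the squared norm of $S^*-\Sigma=(S^*-\Sigma^*)+(\Sigma^*-\Sigma)$ and apply the Cauchy–Schwarz inequality. As $R\le K$,

$$\Big|\mathrm E\|S^*-\Sigma\|^2-\mathrm E\|\Sigma^*-\Sigma\|^2\Big|\le\delta^2+2\delta\sqrt R\to0.$$

(iii) We have

$$\widehat R-R=(1-\widehat\omega-\omega)(\widehat\omega-\omega)\,\widehat d^{\,2}+\omega(1-\omega)(\widehat d^{\,2}-d^2).$$

Thus $|\widehat R-R|\le\eta+|\widehat d^{\,2}-d^2|$, and the expectation of the right side tends to zero. □

### A.7 Proposition 1

Let $g_1,\ldots,g_T$ be iid in $\mathbb R^{2T}$. The first $T$ coordinates of each are independent and equal to $\pm\sqrt2$ with equal probabilities, and the remaining coordinates are zero. Let $x_t=\xi_tg_t$, where the scalars $\xi_t$ are iid and independent of the $g_t$.

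Then $\Sigma$ is diagonal, and we take $U=I$. Half of its eigenvalues equal $2\mathrm E[\xi_1^2]$ and the others are zero. Also $q=\xi_1^2$. By Equations (1)–(3),

$$r_1^2=\big(\mathrm E[\xi_1^2]\big)^2,\qquad \|\Sigma\|^2=2r_1^2,\qquad r_2^2=2\,\mathrm E[\xi_1^4]-\frac{2r_1^2}T,\qquad \frac1N\sum_i\mathrm E[y_i^4]=2\,\mathrm E[\xi_1^4].$$

First take $\xi_t=1$. Assumptions 1–2 hold, $r_2^2\to2$ and $d^2\to3$. By Theorems 1 and 4, the statistics computed from $g_1,\ldots,g_T$ satisfy $\widehat d^{\,2}\to3$ and $\widehat\omega\to2/3$ in probability.

Now let $\xi_t=T^{1/4}$ with probability $1/T$, and $\xi_t=1$ otherwise. Then $\mathrm E[\xi_1^2]\to1$ and $\mathrm E[\xi_1^4]\to2$. The average fourth moment and $\mathrm E\|S\|^2=\|\Sigma\|^2+r_2^2$ are bounded, and $\omega\to4/5$.

The event that every $\xi_t$ equals one is independent of the $g_t$, and its probability tends to $1/e$. Conditionally on this event, the sample is $g_1,\ldots,g_T$, so Equation (6) gives

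$$\|S^*-\Sigma^*\|^2\ge(\widehat\omega-\omega)^2\,\widehat d^{\,2}\to3\Big(\frac45-\frac23\Big)^2=\frac4{75}$$

in probability. Hence $\|S^*-\Sigma^*\|$ does not tend to zero in probability. □
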